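# A Short Convergence Proof for the Todd–Burrell Extension of Karmarkar's Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Todd and Burrell's convergence theorem for linear programs in Karmarkar's canonical form with unknown optimal value. The algorithm, the hypotheses, and the primal and dual error bounds are all unchanged. The usual estimates for logarithms are replaced by the identity $(1+t)(1-t)=1-t^2$, and updates of the lower bound are handled by comparing the slopes of two affine functions.

**Key Words.** Linear programming, Karmarkar's algorithm, Duality, Geometric mean.

**1. Introduction.** In its basic form, Karmarkar's algorithm [9] minimizes a linear function over the intersection of a simplex with a subspace through its center, and it must be told the optimal value. Todd and Burrell [15] removed this requirement by computing dual solutions along with the primal ones. Their main result [15, Theorem 5.4] says that both sequences are feasible and that both objective values converge geometrically to the optimum, with no nondegeneracy assumption.

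Their proof passes through ten preliminary results, two of which are quoted from [9]. Much of this work serves two purposes: to bound the growth of the barrier term in the logarithmic potential function, and to show that progress made with one lower bound is not lost when the bound is raised. We show that each takes only a few lines if one works with the duality gap divided by the geometric mean of the variables. For the first, we multiply the geometric mean at the new point by the geometric mean at its reflection in the current point, so that the first-order terms cancel exactly. For the second, we observe that the quotient is affine in the lower bound. Both arguments rest on the same fact, that the geometric mean is at most 1 on the simplex.

Section 2 states the algorithm and checks feasibility, Section 3 estimates the effect of one primal step, and Section 4 proves the theorem. Apart from linear algebra, we use only the arithmetic–geometric mean inequality and $1+t\le\exp t$. No projective transformation, transformed linear program, or series expansion is needed.

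We end the introduction with the relation to earlier work. Our quotient is Karmarkar's potential function in multiplicative form; such forms were studied by Iri and Imai [8] and Imai [7]. Homogeneity is used in place of projective transformations by de Ghellinck and Vial [5] and Gonzaga [6]. From [15] we keep two ideas, whose proofs are included: the length of the search direction is bounded below by one of its components, and the current and initial points are compared using the *current* lower bound. For other treatments of an unknown optimal value, see Anstreicher [1] and the survey [14].

When the optimal value is known, the analysis of one step has been simplified or sharpened by Blair [3], Padberg [11], and Franklin [4], and the best constants were found by Anstreicher [2] and McDiarmid [10]. The most elementary account we know is that of Saxena [13], who follows [12]. It assumes optimal value zero, compares inscribed and circumscribed spheres, and bounds the barrier term through the power series of $t-\log(1+t)$. Our Lemma 3.1 replaces this last and longest part, with a weaker constant that still suffices for the theorem of [15]. We have not seen the reflection argument or the slope comparison in earlier analyses of the algorithm, although we claim no priority for so elementary an inequality as Lemma 3.1 itself.

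**2. The Todd–Burrell Algorithm.** Let $e\in R^n$ be the vector of ones, let $c\in R^n$, and let $A$ be an $m\times n$ matrix. We assume throughout that $A$ has rank $m$ and $Ae=0$. The primal and dual problems are

$$(P)\qquad \min\{c^Tx:\ Ax=0,\ e^Tx=n,\ x\ge0\},$$

$$(D)\qquad \max\{nz:\ A^Ty+ze\le c\}.$$

The feasible region of $(P)$ is compact and contains $e$. We denote the optimal value by $nz^*$, and write $c(z)=c-ze$. If $x$ and $(y,z)$ are feasible, then

$$c^Tx-nz=c(z)^Tx=(c(z)-A^Ty)^Tx\ge0, \tag{1}$$

and in particular $z\le z^*$.

For $x>0$, define

$$g(x)=(x_1x_2\cdots x_n)^{1/n},\qquad \phi(x,z)=\frac{c(z)^Tx}{g(x)}.$$

Multiplying $x$ by a positive scalar does not change $\phi$. The potential function of [15] is $n\log\phi$, so a line search on that function is a line search on $\phi$. By the arithmetic–geometric mean inequality,

$$g(x)\le1\qquad\text{if } x>0 \text{ and } e^Tx=n. \tag{2}$$

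ALGORITHM. Start with $x^0=e$, $y^0=(AA^T)^{-1}Ac$, and $z^0=\min_j(c-A^Ty^0)_j$. Given $x^k,y^k,z^k$, let $X=\operatorname{diag}(x^k)$ and define the affine functions

$$y(z)=(AX^2A^T)^{-1}AX^2c(z),\qquad w(z)=X\big(c(z)-A^Ty(z)\big).$$

*Dual step.* If $w(z^k)>0$, let $z^{k+1}>z^k$ solve $\min_jw_j(z)=0$, and put $y^{k+1}=y(z^{k+1})$. Otherwise put $(y^{k+1},z^{k+1})=(y^k,z^k)$.

*Primal step.* Put

$$w=w(z^{k+1}),\qquad \mu=\frac{e^Tw}{n},\qquad d=\mu e-w,\qquad h=\frac{d}{3\|d\|},$$

with $h=0$ if $d=0$, and then

$$\tilde x=X(e+h),\qquad x^{k+1}=\frac{n\tilde x}{e^T\tilde x}.$$

*Optional line search.* Before it is normalized, $\tilde x$ may be replaced by any positive point $X(e+\alpha d)$ at which $\phi(\cdot,z^{k+1})$ is no larger.

Here $\|\cdot\|$ is the Euclidean norm. This is Algorithm 2 of [15]: the vector $w(z)$ is the projection of $Xc(z)$ onto the nullspace of $AX$, written there as $u-zv$, and $d$ is the direction written there as $\hat d^k$. The convention for $d=0$ lets us include problems with a constant objective, for which [15] stops at once.

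LEMMA 2.1. *The algorithm is well defined. Each $x^k$ is positive and feasible in $(P)$, and each $(y^k,z^k)$ is feasible in $(D)$.*

PROOF. The starting values have these properties; suppose they hold for $k$. Then $AX^2A^T$ is nonsingular, and the definitions give

$$AXe=0,\qquad AXw(z)=0,\qquad e^Tw(z)=c^Tx^k-nz. \tag{3}$$

By the last equation, some component of $w(z)$ has negative slope. So if $w(z^k)>0$, there is a first $z>z^k$ at which a component vanishes. That component is negative afterwards, so this $z$ is the only choice for $z^{k+1}$. Moreover $w(z^{k+1})\ge0$, which says that $(y^{k+1},z^{k+1})$ is feasible. If $w(z^k)$ is not positive, the dual solution is unchanged.

Finally, (3) gives $AXd=0$, so $A\tilde x=0$, and $|h_j|\le\frac13$ gives $\tilde x>0$. A line search preserves both properties. Hence $x^{k+1}$ is positive and feasible. □

**3. The Decrease in $\phi$.** We first show that a primal step costs little in the denominator of $\phi$. The idea is to pair $e+h$ with its reflection $e-h$.

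LEMMA 3.1. *If $e^Th=0$ and $\|h\|<1$, then $\prod_j(1+h_j)\ge1-\|h\|^2$.*

PROOF. By (2) applied to $e-h$, we have $\prod_j(1-h_j)\le1$. Therefore

$$\prod_j(1+h_j)\ \ge\ \prod_j(1-h_j^2)\ \ge\ 1-\sum_jh_j^2,$$

where the last step is repeated use of $(1-a)(1-b)\ge1-a-b$ for $a,b\ge0$. □

The gain in the numerator outweighs this cost. From now on, let $q=\exp(-1/(5n))$.

LEMMA 3.2. *For every $k$, $\ \phi(x^{k+1},z^{k+1})\le q\,\phi(x^k,z^{k+1})$.*

PROOF. A line search can only lower the left side, so we may take $\tilde x=X(e+h)$. Write $z=z^{k+1}$. By (3) and (1), $n\mu=c(z)^Tx^k\ge0$. The dual step always leaves some $w_j\le0$, so $\|d\|\ge\mu-w_j\ge\mu$. Since $A\tilde x=0$, $w=\mu e-d$, and $e^Td=e^Th=0$, we get

$$c(z)^T\tilde x=w^T(e+h)=n\mu-\frac{\|d\|}{3}\le\Big(1-\frac1{3n}\Big)c(z)^Tx^k.$$

Lemma 3.1 gives

$$g(\tilde x)=g(x^k)\,g(e+h)\ge(8/9)^{1/n}g(x^k).$$

The result follows on dividing, because $\phi(x^{k+1},z)=\phi(\tilde x,z)$ and

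$$\Big(1-\frac1{3n}\Big)\Big(1+\frac18\Big)^{1/n}\le\exp\Big(-\frac1{3n}+\frac1{8n}\Big)<q.\qquad\square$$

**4. Primal and Dual Convergence.** We can now prove Theorem 5.4 of [15].

THEOREM 4.1. *Suppose that $A$ has rank $m$ and $Ae=0$. With or without the line search, the algorithm generates feasible solutions $x^k$ of $(P)$ and $(y^k,z^k)$ of $(D)$ such that*

$$c^Tx^k-nz^*\le q^k\,(c^Tx^0-nz^*)\qquad(k\ge0), \tag{4}$$

$$nz^*-nz^k\le\frac{q^k}{1-q^k}\,(c^Tx^0-nz^*)\qquad(k\ge1), \tag{5}$$

*where $q^k=\exp(-k/(5n))$. In particular, $c^Tx^k$ and $nz^k$ both converge to the optimal value $nz^*$.*

PROOF. Feasibility is Lemma 2.1. We show by induction that

$$\phi(x^k,z)=\frac{c^Tx^k-nz}{g(x^k)}\ \le\ q^k\,(c^Tx^0-nz) \tag{6}$$

at $z=z^k$. For $k=0$ the two sides are equal. Suppose (6) holds at $z=z^k$. As $z$ increases, the left side falls at the rate $n/g(x^k)\ge n$, by (2), and the right side at the rate $nq^k\le n$. Hence (6) also holds at $z=z^{k+1}$, and Lemma 3.2 completes the induction.

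Now put $z=z^k$ in (6). By (1) and (2) we may drop the denominator, and rearranging gives

$$(c^Tx^k-nz^*)+(1-q^k)(nz^*-nz^k)\le q^k\,(c^Tx^0-nz^*).$$

Both terms on the left are nonnegative, so each is at most the right side. These are the bounds (4) and (5). □

Note that the primal step enters this proof only through Lemmas 2.1 and 3.2. The theorem therefore also holds for any cruder line search that stays positive and achieves the factor $q$, that is, lowers the logarithmic potential function by $\frac15$. Note also that only weak duality was used, so the equality of the optimal values of $(P)$ and $(D)$ is a consequence of the argument.
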